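# The Price of Stragglers in Fully Private Grouped Matrix Multiplication: Phase Transitions for Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully private grouped matrix multiplication (FPGMM), introduced by Tauz and Dolecek, a master obtains $s$ products from two matrix libraries while hiding the request and its size from $T$ colluding workers. If the left matrices are cut into $m$ row blocks and the right matrices into $n$ column blocks, at least $smn$ responses are needed. With one multiplication per worker, their scheme uses about twice as many. We study the least possible excess over $smn$ among all linear schemes with this partition and one multiplication per worker, over large fields, for fixed $s\ge2$, fixed $T$, and a fixed straggler fraction $\sigma$. For $m=n$, the excess for the worst request is $\Theta(n)$ if $\sigma\le 1/(s-1)$, and it jumps to $\Theta(n^{4/3})$ for $1/(s-1)<\sigma\le 3/(s-1)$. For larger $\sigma$, it lies between $\Omega(n^{15/11})$ and $O(n^{3/2})$. For every $\sigma$, we determine its order when $n$ is at least an explicit power of $m$. The bounds extend to several multiplications per worker within a class of schemes that contains the original one.

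## I. Introduction and Motivation

Coded computation lets a master spread a large matrix product over many workers and finish without waiting for the slowest of them, the *stragglers*. For one product cut into $m\times n$ output blocks, polynomial codes need only $mn$ responses, however many workers straggle [2]. A group of products is harder. A worker that mixes $\mathbf A_1$ with $\mathbf A_2$ and $\mathbf B_1$ with $\mathbf B_2$ also produces the unwanted terms $\mathbf A_1\mathbf B_2$ and $\mathbf A_2\mathbf B_1$, and removing them takes extra responses.

Tauz and Dolecek [1] introduced *fully private grouped matrix multiplication* (FPGMM), where both the identity and the number $s$ of the requested products are hidden from $T$ colluding workers. With $r$ block multiplications per worker, their scheme has recovery threshold
$$R=smn+\frac{smn}{r}+2T-1. \tag{1}$$
The cut-set bound is $R\ge smn$ [6], and we call $E=R-smn$ the *overhead*. The related batch codes in [3]–[5] also have overhead of order at least $mn$ once two products share a multiplication. For fixed $s$ and $T$, we know of no earlier lower bound on the overhead that grows faster than $m+n$.

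In this work, we show that the optimal overhead of linear schemes depends sharply on a quantity absent from (1), namely the fraction $\sigma$ of stragglers. Take $r=1$ and $m=n$, with $s$ and $T$ fixed and the field large. The overhead in (1) can be reduced to $\Theta(n)$ as long as $\sigma\le1/(s-1)$. Immediately above that point the optimum is $\Theta(n^{4/3})$, and it jumps again after $3/(s-1)$. The reason is that stragglers force many workers to mix a certain number of products, and this number limits how well the unwanted terms can be aligned. Our bounds match for all large $m,n$ when the number is at most four. When it is larger, they match for sufficiently unbalanced partitions.

The closest earlier results concern one securely computed product. Converses for general linear schemes, linear in $m+n+T$, appear in [7], [8]. For integer degree tables, Byrne, D'Oliveira, and Tait [9] prove overhead at least $(mnT^2)^{1/3}$, and they find the optimum $(3+o(1))n^{4/3}$ when $m=n=T$. Our case of three mixed products contains the same pattern of three small sumsets, with other requested products in place of their masks. Our bounds need no collusion, allow arbitrary linear encodings, and cover any fixed number of products. Additive combinatorics was also used in [10] to bound monomial codes for unpartitioned batches.

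We borrow three tools. Placing two factors on complementary sets of coordinates is an idea of Cohn, Kleinberg, Szegedy, and Umans [11]. Cyclic assignments analyzed by Hall's theorem, and the accompanying count of how often each input must be used, are standard in sparse coded computation [12]. Our converse builds on Petridis's proof of Plünnecke's inequality [13], which Lecouvey [14] carried over to subspaces.

Section II gives the model, and Section III works through three products. Section IV states the results. Sections V and VI contain the scheme and the converse, and Section VII concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$. A *code* is a linear space of vectors indexed by workers. Vectors are multiplied coordinatewise, and $\mathsf{CD}$ is the span of all products of a word of $\mathsf C$ with a word of $\mathsf D$. The power $\mathsf C^0$ is the span of the all-one vector. The restriction of $\mathsf C$ to the coordinates in $Q$ is $\mathsf C|_Q$.

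## II. System Model and Preliminaries

Each of $N$ workers stores $\mathbf A_1,\dots,\mathbf A_{L_A}$ and $\mathbf B_1,\dots,\mathbf B_{L_B}$ in $\mathbb F_q^{\alpha\times\alpha}$. The master has a request $\mathcal S\subseteq[L_A]\times[L_B]$ of size $s$, independent of the libraries, and wants $\mathbf A_i\mathbf B_j$ for all $(i,j)\in\mathcal S$. As in [1], $\mathbf A_i$ is cut into equal row blocks $\mathbf A_{i,u}$, $u\in[m]$, and $\mathbf B_j$ into equal column blocks $\mathbf B_{j,v}$, $v\in[n]$.

A *linear scheme* with $r$ groups has three phases.

- **Encoding Phase:** Using $\mathcal S$ and private randomness, the master chooses arbitrary vectors $a_{i,u,k},b_{j,v,k}\in\mathbb F_q^N$ for $k\in[r]$. The query $\mathbf q_g$ of worker $g$ lists their $g$-th coordinates.
- **Query and Computation:** Worker $g$ returns
$$\mathbf U_g=\sum_{k=1}^r\Big(\sum_{i,u}a_{i,u,k}(g)\mathbf A_{i,u}\Big)\Big(\sum_{j,v}b_{j,v,k}(g)\mathbf B_{j,v}\Big). \tag{2}$$
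- **Reconstruction:** The master obtains each requested block $\mathbf A_{i,u}\mathbf B_{j,v}$ as $\sum_g d(g)\mathbf U_g$. The *decoding vector* $d$ is supported on the responding workers and does not depend on the libraries.

Setting all but two library blocks to zero shows that this decoding vector satisfies
$$\Big\langle d,\sum_k a_{i',u',k}\,b_{j',v',k}\Big\rangle=\begin{cases}1,&(i',u',j',v')=(i,u,j,v),\\0,&\text{otherwise.}\end{cases} \tag{3}$$

The scheme has *recovery threshold* $R\le N$ for $\mathcal S$ if reconstruction is possible from every set of $R$ workers, for every value of the randomness. It is *private* if
$$I(\mathcal S;\mathbf q_{\mathcal T},\mathbf A_{[L_A]},\mathbf B_{[L_B]})=0\quad\text{whenever }|\mathcal T|\le T. \tag{4}$$
The normalized computational complexity (NCC) is $O(r/(smn))$ for all such schemes when $\alpha$ is large. The normalized download cost (NDC) is $R/(smn)=1+E/(smn)$. Thus the overhead $E$ determines the download at a given computational cost.

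We call a linear scheme *groupwise* if its decoding vectors can be chosen orthogonal to each individual vector $a_{i,u,k}b_{j,v,k}$ with $(i,j)\notin\mathcal S$. Such a scheme does not rely on unrequested products cancelling between groups. **For $r=1$, every linear scheme is groupwise**, by (3). The scheme of [1] is groupwise for every $r$, since each of these vectors belongs to the polynomial part that its decoder removes.

The following variant of Petridis's lemma [13], [14] underlies our converse. It is proved in Appendix A.

**Lemma 1.** *Let $\mathsf C,\mathsf F$ be codes of the same length and let $\lambda>0$. There is a subcode $\mathsf U\subseteq\mathsf C$ of codimension at most $\dim(\mathsf{CF})/\lambda$ such that*
$$\dim(\mathsf{UFD})\le\lambda\dim(\mathsf{UD})\quad\text{for every code }\mathsf D.$$

## III. Illustrative Example and Discussion

Let $r=T=1$ and $m=n$, and suppose the master wants $\mathbf A_1\mathbf B_1$, $\mathbf A_2\mathbf B_2$, and $\mathbf A_3\mathbf B_3$. A worker that serves only the first two products can multiply evaluations of
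$$\widehat{\mathbf A}=\theta_1\sum_u\mathbf A_{1,u}y_1^{u-1}+\theta_2\sum_u\mathbf A_{2,u}y_2^{u-1}+\mathbf Z,$$
$$\widehat{\mathbf B}=\theta_1\sum_v\mathbf B_{1,v}y_2^{v-1}+\theta_2\sum_v\mathbf B_{2,v}y_1^{v-1}+\mathbf Z',$$
where $\mathbf Z,\mathbf Z'$ are random combinations of library blocks. The desired blocks are the coefficients of the monomials containing $\theta_1^2$ or $\theta_2^2$. Each cross product involves only one of $y_1,y_2$, so there are fewer than $8n$ unwanted monomials.

Now divide the workers into three equal pools, one for each pair of products. Ignoring lower-order terms, the master must survive the loss of $N-3n^2$ workers, so each product must be served by $N-2n^2$ workers. Two pools contain $2N/3$ workers, which suffices when $N\le6n^2$. Pairs therefore work as long as at most half of the workers straggle.

Beyond that point, some workers must mix all three products. Let $n=M^3$ and take six variables $y_1,y_2,y_3,y'_1,y'_2,y'_3$, with exponents below $M$. Encode $\mathbf A_e$ with the monomials in $y_e$ and the two variables $y'_f$, $f\ne e$. Encode $\mathbf B_e$ with the monomials in the other three variables. A desired product then has $n^2$ distinct monomials. The two factors of a cross product share two variables, so it has at most $4M^4=4n^{4/3}$ monomials. Our converse shows that every linear scheme suffers this jump from $n$ to $n^{4/3}$.

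## IV. Main Result

Fix positive integers $s,r,T$ and a real number $0<\sigma<1$. Put
$$N=\Big\lceil\frac{smn}{1-\sigma}\Big\rceil,\qquad t=\Big\lceil\frac{1+(s-1)\sigma}{r}\Big\rceil. \tag{5}$$
A scheme with overhead $o(mn)$ then tolerates a fraction $\sigma-o(1)$ of stragglers. The integer $t$ will be the number of products that must share a multiplication.

**Standing assumptions.** Except in Theorem 3, we assume (5) and $t\ge2$; for $r=1$, the latter just means $s\ge2$. We also assume $L_A,L_B\ge s$ and $n\ge m\ge m_0$, where $m_0$ is sufficiently large. The case $m>n$ follows by transposition. The number $m_0$ and all implied constants depend only on $s,r,T,\sigma$.

Define
$$\mu=\frac{\log m}{\log(mn)}\le\frac12,\qquad \nu=\lfloor t\mu\rfloor,\qquad \kappa=\frac{\nu t\mu-\binom{\nu+1}{2}}{\binom t2}.$$

**Theorem 1 (Achievability).** *Over every sufficiently large finite field, there is a private groupwise scheme whose overhead for every request of size $s$ is*
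$$E=O\big(n(mn)^\kappa\big).$$
*Moreover, $0\le\kappa\le\mu^2$, and the queries of any $T$ workers are jointly uniform.*

**Theorem 2 (Converse).** *Let $\mathcal S=\{(e,e):e\in[s]\}$. Over any field, every groupwise scheme for $\mathcal S$, private or not, satisfies the following.*

*(a) $E=\Omega(n)$, and $E=\Omega\big(n(mn)^{(h\mu-1)/\binom h2}\big)$ for each $2\le h\le t$.*

*(b) If $m=n$ and $t\ge5$, then $E=\Omega(n^{15/11})$.*

Let $E^*$ be the least overhead of a private groupwise scheme over a sufficiently large field, for the worst request of size $s$.

**Corollary 1.** *If $n\ge m^{t/2-1}$, which always holds for $t\le4$, then*
$$E^*=\Theta\Big(n+n\big(m^{t-1}/n\big)^{1/\binom t2}\Big). \tag{6}$$
*Otherwise, $E^*=\Omega(nm^{\mu/2})$ and $E^*=O(nm^{\mu})$. For $r=1$ and $m=n$, the optimum over all linear schemes is as follows.*

| Straggler fraction | Overhead in [1] | Optimal overhead |
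|---|---|---|
| $(s-1)\sigma\le1$ | $\Theta(n^2)$ | $\Theta(n)$ |
| $1<(s-1)\sigma\le3$ | $\Theta(n^2)$ | $\Theta(n^{4/3})$ |
| $(s-1)\sigma>3$ | $\Theta(n^2)$ | $\Omega(n^{15/11})$ and $O(n^{3/2})$ |

*Proof.* The condition $n\ge m^{t/2-1}$ says $t\mu\le2$. In that range $\kappa=\max\{0,(t\mu-1)/\binom t2\}$, so Theorem 1 matches Theorem 2(a) with $h=t$.

If $t\mu>2$, take $h=\lfloor2/\mu\rfloor$, which lies between $4$ and $t$. Then $(h\mu-2)^2\le h\mu^2$, which rearranges to $(h\mu-1)/\binom h2\ge\mu^2/2$. Both bounds follow from $(mn)^\mu=m$.

The rows of the table are the cases $t=2$, $t\in\{3,4\}$, and $t\ge5$. The last row uses Theorem 2(b). ∎

The next bound has no hidden constants. It shows that, with many stragglers, large requests do not amortize the overhead.

**Theorem 3.** *Let $r=1$, let $s,m,n$ be arbitrary, and let $\mathcal S=\{(e,e):e\in[s]\}$. Over any field, every linear scheme for $\mathcal S$ with $N\ge3R-2$ has*
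$$R\ge smn+\lfloor s/3\rfloor\,(mn)^{2/3}.$$

**Remark 1.** Theorem 1 leaves the workers' computation in [1] unchanged. In the first two rows of the table, it lowers the NDC from more than $2$ to the optimal $1+\Theta(1/n)$ and $1+\Theta(n^{-2/3})$. Since the converses do not use privacy, they also apply to ordinary coded batch multiplication with this partition.

**Remark 2.** Nonlinear zero-error decoding gives no advantage when $\alpha\ge mL_A$. Give the left blocks distinct unit vectors as first rows, give the right blocks arbitrary first columns, and set everything else to zero. The top-left entries of the block products then form an arbitrary array, and the responses are linear functions of it. An entry determined by these functions must be a linear combination of them, which is (3).

**Remark 3.** The groupwise hypothesis cannot be dropped for general $r$. Appendix D gives a scheme with $r=6$ and $s=16$ that uses cancellation to reach overhead $O(n^{6/5})$, where groupwise schemes need $\Omega(n^{4/3})$.

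## V. Achievable Scheme: Proof of Theorem 1

We first construct the monomials for $t$ products that share a multiplication.

**Lemma 2.** *We have $0\le\kappa\le\mu^2$. There are monomials $\phi_{l,u},\psi_{l,v}$, for $l\in[t]$, $u\in[m]$, $v\in[n]$, such that:*

1. *for each $l$, the $mn$ products $\phi_{l,u}\psi_{l,v}$ are distinct;*
2. *for $l\ne l'$, the products $\phi_{l,u}\psi_{l',v}$ take at most $4^{2^t}n(mn)^\kappa$ values.*

*Proof.* Choose a random set $W\subseteq[t]$ of size $\nu$ or $\nu+1$, with mean size $t\mu$, uniformly given its size. Write $\pi_W$ for the probability of $W$. For every integer $z$,
$$\binom z2-\nu z+\binom{\nu+1}2=\frac{(z-\nu)(z-\nu-1)}2\ge0, \tag{7}$$
with equality at $z=\nu$ and $z=\nu+1$. Hence $\Pr[l\in W]=\mu$ and, for $l\ne l'$,
$$\Pr[l,l'\in W]=\mathbb E\binom{|W|}2\Big/\binom t2=\kappa.$$
In particular $\kappa\ge0$. Averaging (7) over a binomial variable $z$ with parameters $t,\mu$ gives $\kappa\le\mu^2$.

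Introduce a variable $y_W$ for every $W\subseteq[t]$, and allow it the exponents $0,\dots,M_W-1$, where $M_W=\lceil(mn)^{\pi_W}\rceil$. The variables with $l\in W$ give at least $(mn)^\mu=m$ monomials. Choose $m$ of them as the $\phi_{l,u}$. The variables with $l\notin W$ give at least $n$ monomials. Choose $n$ of them as the $\psi_{l,v}$. These two sets of variables are disjoint, which proves the first property.

In $\phi_{l,u}\psi_{l',v}$, the exponent of $y_W$ takes at most $2M_W\le4(mn)^{\pi_W}$ values. It is zero when $l\notin W$ and $l'\in W$, an event of probability $\mu-\kappa$. The number of products is therefore at most $4^{2^t}(mn)^{1-\mu+\kappa}$. ∎

### A. General Scheme

*1) Encoding Phase:* Write $\mathcal S=\{(i_e,j_e):e\in\mathbb Z_s\}$ and put $w=\lceil1+(s-1)\sigma\rceil$. Then $w\le s$ and $w\le rt$.

Divide the workers into $s$ *pools*, indexed by $\mathbb Z_s$, each of size at most
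$$\lceil N/s\rceil\le\frac{mn}{1-\sigma}+1.$$
Pool $p$ serves the products $p,p+1,\dots,p+w-1$. Split these into $r$ possibly empty groups $\mathcal Q_{p,k}$ of size at most $t$. Within each group, give the products distinct labels $l(e)\in[t]$, which may depend on the pool.

Take further variables $x$ and $\theta_e$, $e\in\mathbb Z_s$. The encoding functions of pool $p$ are
$$a^p_{i,u,k}=\sum_{e\in\mathcal Q_{p,k}:\,i_e=i}\theta_e\phi_{l(e),u}+\sum_{\tau=1}^Tz^a_{i,u,k,\tau}x^{\tau-1},$$
$$b^p_{j,v,k}=\sum_{e\in\mathcal Q_{p,k}:\,j_e=j}\theta_e\psi_{l(e),v}+\sum_{\tau=1}^Tz^b_{j,v,k,\tau}x^{\tau-1}.$$
The noise symbols $z^a,z^b$ are independent and uniform, and the same symbols are used in all pools. Worker $g$ receives the values of its pool's functions at a point $\xi_g=(x_g,\boldsymbol\theta_g,\mathbf y_g)$, chosen below. It is told neither its point nor its pool.

*2) Query and Computation:* By (2), a worker in pool $p$ returns the value at $\xi_g$ of
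$$\sum_{e\text{ served by }p}\ \sum_{u,v}\mathbf A_{i_e,u}\mathbf B_{j_e,v}\,\theta_e^2\phi_{l(e),u}\psi_{l(e),v}\;+\;\mathbf I_p. \tag{8}$$
The interference $\mathbf I_p$ is a matrix combination of monomials of three kinds:

- $\theta_e\theta_f\phi_{l(e),u}\psi_{l(f),v}$, with $e\ne f$ in the same group;
- $x^{\tau-1}\theta_e\phi_{l(e),u}$ and $x^{\tau-1}\theta_e\psi_{l(e),v}$;
- $1,x,\dots,x^{2T-2}$.

None of these contains a square $\theta_e^2$, and the desired monomials in (8) are distinct. By Lemma 2, a pool has at most
$$E_0=\big\lceil s^2\,4^{2^t}n(mn)^\kappa\big\rceil+sT(m+n)+2T$$
interference monomials.

*3) Reconstruction:* We claim that $R=smn+s(E_0+1)$ is achievable. This gives the stated overhead. Also $R\le N$ for large $m$, because $E_0=O(n\sqrt m)$.

Fix any $R$ responders. Discard every pool with fewer than $E_0$ responders. Regard as unknowns the $smn$ desired blocks and, separately for each remaining pool, the coefficients of its interference monomials. We match each unknown to a different responder whose equation (8) contains it.

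First match the interference unknowns within their own pools. At most $E_0$ responders per pool have now been discarded or used, so at least $smn+s$ are still available.

Next consider a nonempty set $J$ of products, and put $h=s-|J|\le s-1$. The pools serving $J$ form the set $J-\{0,\dots,w-1\}$ in $\mathbb Z_s$. This set has at least $\min\{s,|J|+w-1\}$ elements, since each further shift adds an element until the whole cycle is covered. As $w-1\ge(s-1)\sigma\ge h\sigma$, the number of other pools is at most
$$\max\{0,h-w+1\}\le h(1-\sigma).$$
Those pools contain at most $hmn+s$ workers. Hence at least $|J|mn$ available responders serve a product in $J$. This is Hall's condition, so the desired blocks can be matched too.

The matched responders give a square linear system. In the row of worker $g$, the nonzero entries are distinct monomials in $\xi_g$, and different rows use disjoint variables. Distinct perfect matchings therefore contribute distinct monomials to the determinant. Since a perfect matching exists, the determinant is a nonzero polynomial over every field.

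Multiply these determinants over all sets of $R$ responders, and multiply also by $\prod_{g<g'}(x_g-x_{g'})$. If $q$ exceeds the degree of the result, some choice of the points $\xi_g$ makes it nonzero. With this choice, every set of $R$ workers can be decoded.

The decoding vectors are rows of the inverse matrices, so they annihilate every interference monomial of every pool. For $(i,j)\notin\mathcal S$, the polynomial $a^p_{i,u,k}b^p_{j,v,k}$ contains only interference monomials. The scheme is therefore groupwise.

### B. Privacy

We use Shamir's argument [15], as in [1]. Condition on $\mathcal S$ and on the libraries. The values of one query coefficient at any $T$ workers equal a fixed vector plus an invertible Vandermonde matrix applied to $T$ uniform noise symbols. Different coefficients use independent noise. Thus the $T$ queries are jointly uniform, and (4) follows.

This distribution does not depend on $s$. For given public parameters $N,m,n,r,q$, the master can therefore use the construction for each request size that it accommodates, with the corresponding $\sigma$, without revealing that size.

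### C. System Complexities and Decoding Complexity

Each worker computes (2), so the NCC is $O(r/(smn))$. The NDC is $1+O((mn)^\kappa/m)$. The master inverts one matrix of order at most $R$ and then forms the desired blocks, using $O(R^3+sR\alpha^2)$ operations. This decoder is slower than the fast interpolation in [1], and our argument needs a much larger field. This completes the proof of Theorem 1. ∎

## VI. Converse: Proof of Theorem 2

Fix the master's randomness. Extend scalars to the algebraic closure, which preserves (3) and all dimensions. Over an infinite field, every code has a word that is nonzero on the code's entire support.

We first find many workers that mix $t$ products in one multiplication. We then show that small interference would force the product of their left codes to have dimension greater than its length.

### A. Workers That Mix Many Products

**Lemma 3.** *Either $E=\Omega(mn)$, or there are a constant $\epsilon>0$, a set $P$ of $\Theta(mn)$ workers, and codes $\mathsf X_e,\mathsf Y_e$ on $P$, for $e\in[t]$, such that*
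$$\dim\mathsf X_e\le m,\qquad \dim\mathsf Y_e\le n,\qquad \dim\sum_{e\ne f}\mathsf X_e\mathsf Y_f\le E, \tag{9}$$
$$\dim(\mathsf X_e\mathsf Y_e)|_Q\ge\epsilon|Q|\quad\text{for all }e\in[t],\ Q\subseteq P. \tag{10}$$

*Proof.* For $e\in[s]$ and $k\in[r]$, let $\mathsf X_{e,k}$ be spanned by the $a_{e,u,k}$, and let $\mathsf Y_{e,k}$ be spanned by the $b_{e,v,k}$. Put
$$\mathsf I=\sum_k\sum_{e\ne f}\mathsf X_{e,k}\mathsf Y_{f,k}.$$
Any set $\mathcal R$ of $R$ workers supports $smn$ decoding vectors. They are independent by (3) and orthogonal to $\mathsf I$, so $\dim\mathsf I|_{\mathcal R}\le E$. If $\dim\mathsf I>E$, some $E+1\le R$ coordinates would already carry dimension $E+1$, a contradiction. Thus
$$\dim\mathsf I\le E. \tag{11}$$

Define the positive constants
$$\gamma=\min\{1,\ 1+(s-1)\sigma-r(t-1)\},\qquad \epsilon=\frac{\gamma(1-\sigma)}{4rs}.$$
Since $N\le2smn/(1-\sigma)$, we have $r\epsilon N<mn$. If $sE\ge\gamma N/4$, the first alternative holds, so assume $sE<\gamma N/4$.

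Let $Z_{e,k}\subseteq[N]$ be an inclusion-maximal set $Z$ satisfying $\dim(\mathsf X_{e,k}\mathsf Y_{e,k})|_Z\le\epsilon|Z|$. The empty set satisfies this condition, so such a set exists. The dimension of a restriction is subadditive in the set of coordinates, so maximality gives
$$\dim(\mathsf X_{e,k}\mathsf Y_{e,k})|_Q\ge\epsilon|Q|\quad\text{whenever }Q\cap Z_{e,k}=\varnothing. \tag{12}$$

Put $Z_e=\bigcap_kZ_{e,k}$. By (3), the $mn$ vectors $\sum_ka_{e,u,k}b_{e,v,k}$ are independent on every set of $R$ workers. On $Z_e$, they span dimension at most $r\epsilon N<mn$. Hence $|Z_e|<R$, and extending $Z_e$ to a set of size $R$ gives
$$mn\le r\epsilon N+R-|Z_e|.$$

Count the triples $(g,k,e)$ with $g\notin Z_{e,k}$. Using $smn\le(1-\sigma)N$, their number is at least
$$\begin{aligned}\sum_e(N-|Z_e|)&\ge s(N-R+mn-r\epsilon N)\\&\ge(1+(s-1)\sigma)N-sE-sr\epsilon N\\&\ge r(t-1)N+\gamma N/2.\end{aligned}$$
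There are $rN$ pairs $(g,k)$, each in at most $s$ triples. So at least $\gamma N/(2s)$ pairs lie in $t$ or more triples.

By the pigeonhole principle, there are one group $k$, one set of $t$ products, and a set $P$ of at least $\gamma N/\big(2rs\binom st\big)$ workers that avoids $Z_{e,k}$ for all these products. Restrict their codes to $P$ and renumber them. Then (11) gives (9), and (12) gives (10). ∎

If $E=\Omega(mn)$, all claims of Theorem 2 hold, because $(h\mu-1)/\binom h2\le\mu$. From now on we assume the second alternative and work on $P$.

### B. A Product Inequality That Allows Zeros

Codewords may vanish at many workers, so multiplying by one can destroy dimension. To control this, define for $0<\delta\le1$
$$\rho_\delta(\mathsf C)=\min\{\dim\mathsf C|_Q:\ Q\subseteq P,\ |Q|\ge\delta|P|\}.$$

**Lemma 4.** *Let $\mathsf C,\mathsf X,\mathsf Y$ be codes on $P$.*

*(a) If $\mathsf U\subseteq\mathsf C|_Q$ has codimension less than $\rho_\delta(\mathsf C)$, then some word of $\mathsf U$ has fewer than $\delta|P|$ zeros in $Q$.*

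*(b) If $\delta,\delta'>0$ and $\delta+\delta'\le1$, then*
$$\rho_\delta(\mathsf C)\,\rho_{\delta'}(\mathsf{XY})\le\rho_{\delta+\delta'}(\mathsf{CX})\,\dim(\mathsf{CY}).$$

*Proof.* (a) Let $Z\subseteq Q$ be the set of common zeros of $\mathsf U$. Restriction from $\mathsf C|_Q$ onto $\mathsf C|_Z$ kills $\mathsf U$, so $\dim\mathsf C|_Z<\rho_\delta(\mathsf C)$. Hence $|Z|<\delta|P|$. Some word of $\mathsf U$ is nonzero on all of $Q\setminus Z$.

(b) We may assume $\rho_\delta(\mathsf C)>0$. Let $Q$ attain $\rho_{\delta+\delta'}(\mathsf{CX})$, and take any $\lambda>\dim(\mathsf{CY})/\rho_\delta(\mathsf C)$. Apply Lemma 1 to $\mathsf C|_Q$ and $\mathsf F=\mathsf Y|_Q$. The resulting subcode $\mathsf U$ has codimension less than $\rho_\delta(\mathsf C)$.

By (a), some word of $\mathsf U$ is nonzero on at least $\delta'|P|$ coordinates. Multiplication by that word is invertible on those coordinates. Taking all products on $Q$, we get
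$$\rho_{\delta'}(\mathsf{XY})\le\dim(\mathsf{UYX})\le\lambda\dim(\mathsf{UX})\le\lambda\,\rho_{\delta+\delta'}(\mathsf{CX}).$$
Now let $\lambda$ decrease to $\dim(\mathsf{CY})/\rho_\delta(\mathsf C)$. ∎

### C. Growth of the Left Codes

By (10), $\mathsf X_1$ has full support and $\dim\mathsf Y_2\ge\epsilon|P|/m$. Therefore
$$E\ge\dim(\mathsf X_1\mathsf Y_2)\ge\dim\mathsf Y_2=\Omega(n).$$

Put $K=E/n$ and $\delta=1/(t+2)$. Choose a constant $\eta>0$ with $4\eta mn\le\epsilon\delta|P|$. For each $e$, apply Lemma 1 with
$$\mathsf C=\mathsf Y_e,\qquad \mathsf F=\mathsf F_e:=\sum_{f\ne e}\mathsf X_f,\qquad \lambda=K/\eta.$$
By (9), we obtain a subcode $\mathsf Y'_e\subseteq\mathsf Y_e$ of codimension at most $\eta n$. Taking $\mathsf D$ to be successive powers of $\mathsf F_e$ gives
$$\dim(\mathsf Y'_e\mathsf F_e^{\,h})\le(K/\eta)^hn\quad\text{for all }h\ge0. \tag{13}$$
The code $\mathsf X_e\mathsf Y'_e$ has codimension at most $\eta mn$ in $\mathsf X_e\mathsf Y_e$. So (10) yields
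$$\rho_\delta(\mathsf X_e\mathsf Y'_e)\ge\epsilon\delta|P|-\eta mn=\Omega(mn). \tag{14}$$

Let $\mathsf C_h=\mathsf X_1\cdots\mathsf X_h$, with $\mathsf C_0$ spanned by the all-one vector. Note that $\mathsf C_{h-1}\subseteq\mathsf F_h^{\,h-1}$. For $1\le h\le t$, Lemma 4(b) together with (13) and (14) gives
$$\rho_{h\delta}(\mathsf C_{h-1})\cdot\Omega(mn)\le\rho_{(h+1)\delta}(\mathsf C_h)\,\dim(\mathsf C_{h-1}\mathsf Y'_h)\le\rho_{(h+1)\delta}(\mathsf C_h)\cdot O(K^{h-1}n).$$
Starting from $\rho_\delta(\mathsf C_0)=1$, induction shows that
$$\rho_{(h+1)\delta}(\mathsf X_1\cdots\mathsf X_h)=\Omega\big(m^h/K^{\binom h2}\big). \tag{15}$$
The left side is at most $|P|=O(mn)$. Hence
$$K^{\binom h2}=\Omega\big(m^h/(mn)\big)=\Omega\big((mn)^{h\mu-1}\big),$$
which proves part (a). Part (b) is proved in Appendix B. ∎

## VII. Conclusion

We determined how far the recovery threshold of FPGMM can be lowered by linear schemes with row and column partitioning, for fixed request size and collusion, over large fields. The order of the optimal overhead is (6) whenever $n\ge\max\{m,m^{t/2-1}\}$. This covers all linear schemes for $r=1$, and all groupwise schemes with $t\ge2$ for larger $r$. For square partitions, the exponent jumps at explicit straggler fractions.

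Two questions remain open. For $m=n$ and $t\ge5$, we have only placed the exponent between $15/11$ and $3/2$. For $r\ge2$, we do not know the full power of cancellation between groups.

## Appendix

### A. Proof of Lemma 1

Choose $\mathsf U\subseteq\mathsf C$ maximizing $\lambda\dim\mathsf U-\dim(\mathsf{UF})$. Comparison with $\mathsf C$ gives
$$\lambda(\dim\mathsf C-\dim\mathsf U)\le\dim(\mathsf{CF}).$$
Comparison with any $\mathsf U'\subseteq\mathsf U$ gives
$$\dim(\mathsf{UF})-\dim(\mathsf U'\mathsf F)\le\lambda(\dim\mathsf U-\dim\mathsf U'). \tag{16}$$

We now use induction on $\dim\mathsf D$, the case $\mathsf D=0$ being clear. Write $\mathsf D=\mathsf D_0+\langle z\rangle$ with $\dim\mathsf D_0=\dim\mathsf D-1$, and put $\mathsf U'=\{c\in\mathsf U:cz\in\mathsf{UD}_0\}$.

Multiplication by $z$ maps $\mathsf U$ onto $\mathsf{UD}/\mathsf{UD}_0$ with kernel $\mathsf U'$. It also maps $\mathsf{UF}$ onto $\mathsf{UFD}/\mathsf{UFD}_0$, with kernel containing $\mathsf U'\mathsf F$. By (16),
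$$\dim(\mathsf{UFD})-\dim(\mathsf{UFD}_0)\le\lambda\big(\dim(\mathsf{UD})-\dim(\mathsf{UD}_0)\big).$$
Adding the induction hypothesis finishes the proof. ∎

### B. Proof of Theorem 2(b)

We continue from Section VI-C with $m=n$ and $t\ge5$, so that $\delta\le1/7$. Construct subcodes $\mathsf X'_e\subseteq\mathsf X_e$ in the same way as $\mathsf Y'_e$, with the two sides exchanged. Then $\mathsf X'_e\mathsf Y'_e$ has codimension at most $2\eta n^2$ in $\mathsf X_e\mathsf Y_e$.

Replace every code by its primed subcode and drop the primes. Now (13) holds on both sides, and $\rho_\delta(\mathsf X_e\mathsf Y_e)=\Omega(n^2)$. These were the only facts used to derive (15). Consequently,
$$\rho_{3\delta}(\mathsf X_1\mathsf X_2)=\Omega(n^2/K),\qquad \rho_{3\delta}(\mathsf Y_3\mathsf Y_4)=\Omega(n^2/K).$$

Put $\mathsf C=\mathsf X_1\mathsf X_2$ and $\mathsf F=\mathsf Y_3+\mathsf Y_4+\mathsf Y_5$. By (13), $\dim(\mathsf{CF})=O(K^2n)$. We can therefore apply Lemma 1 with some $\lambda=O(K^3/n)$ that exceeds $\dim(\mathsf{CF})/\rho_{3\delta}(\mathsf C)$.

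By Lemma 4(a), the resulting subcode $\mathsf U$ has a word that is nonzero on at least $(1-3\delta)|P|\ge4\delta|P|$ coordinates. Thus
$$\rho_{4\delta}(\mathsf Y_3\mathsf Y_4\mathsf Y_5)\le\dim(\mathsf{UF}^3)\le\lambda^2\dim(\mathsf{CF})=O(K^8/n).$$

Finally, Lemma 4(b) gives
$$\rho_{3\delta}(\mathsf Y_3\mathsf Y_4)\,\rho_\delta(\mathsf Y_5\mathsf X_5)\le\rho_{4\delta}(\mathsf Y_3\mathsf Y_4\mathsf Y_5)\,\dim(\mathsf Y_3\mathsf Y_4\mathsf X_5).$$
The left side is $\Omega(n^4/K)$, and the right side is $O(K^8/n)\cdot O(K^2n)$. Hence $K^{11}=\Omega(n^4)$, so $E=Kn=\Omega(n^{15/11})$. ∎

### C. Proof of Theorem 3

Drop the group index and put $\beta=\lfloor s/3\rfloor$. We may assume $\beta\ge1$. The proof of (11) did not use (5), so (11) still holds.

Consider a word $\xi=\sum c_{e,u}a_{e,u}$ with some $c_{e,u}\ne0$. For any set of $R$ workers, (3) shows that the decoding vector of $\mathbf A_{e,u}\mathbf B_{e,1}$ has inner product $c_{e,u}$ with $\xi\, b_{e,1}$. So $\xi$ has at most $R-1$ zeros. The same holds for nontrivial combinations of the $b_{e,v}$.

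Take disjoint sets $J_1,J_2,J_3\subseteq[s]$ of size $\beta$. Let $\mathsf X_i$ and $\mathsf Y_i$ now be spanned by the $a_{e,u}$ and the $b_{e,v}$, respectively, with $e\in J_i$. Their dimensions are $\beta m$ and $\beta n$, and $\dim(\mathsf X_i\mathsf Y_j)\le E$ for $i\ne j$.

Choose $\lambda>E/(\beta m)$ and $\lambda'>E/(\beta n)$. Apply Lemma 1 with $\mathsf C=\mathsf X_3$, $\mathsf F=\mathsf Y_2$, and $\mathsf D=\mathsf Y_1$. The subcode obtained is nonzero, so some nonzero $\xi\in\mathsf X_3$ satisfies
$$\dim(\xi\,\mathsf Y_2\mathsf Y_1)\le\lambda E.$$
Apply it again with $\lambda'$, $\mathsf C=\mathsf Y_2$, $\mathsf F=\mathsf X_1$, and $\mathsf D=\xi\mathsf Y_1$. Some nonzero $\zeta\in\mathsf Y_2$ then satisfies
$$\dim(\xi\zeta\,\mathsf X_1\mathsf Y_1)\le\lambda\lambda'E.$$

The word $\xi\zeta$ is nonzero at $N-2(R-1)\ge R$ or more workers. On those workers, $\mathsf X_1\mathsf Y_1$ has dimension at least $\beta mn$, by (3). Letting $\lambda,\lambda'$ decrease to their lower limits gives $\beta mn\le E^3/(\beta^2mn)$, that is, $E\ge\beta(mn)^{2/3}$. ∎

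### D. The Scheme in Remark 3

Let $s=16$, $r=6$, $m=n=M^5$, and $\sigma>11/15$. Then $t=3$, so groupwise schemes need overhead $\Omega(n^{4/3})$ for the request in Theorem 2.

Index the products by the even-weight words $e\in\{0,1\}^5$, and join words at Hamming distance four. This is the Clebsch graph, whose adjacency eigenvalues are $5$, $1$, and $-3$, with multiplicities $1$, $10$, and $5$. Its adjacency matrix minus the identity, denoted $G$, has rank six over $\mathbb Q$, and hence rank at most six over every field. Write
$$G_{e,f}=\sum_{k=1}^6c_{e,k}c'_{f,k}.$$

Use a single pool and ten variables $y_{l,0},y_{l,1}$, $l\in[5]$, with exponents below $M$. Encode the left matrix of product $e$ with $\theta_e$ times the monomials in the five variables $y_{l,e_l}$. Encode its right matrix with $\theta_e$ times the monomials in the other five. Include these two encodings in every group $k$, with weights $c_{e,k}$ and $c'_{e,k}$ respectively, and add noise as in Section V.

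After summing the groups, the pair $(e,f)$ has weight $G_{e,f}$. Each desired product survives with weight $-1$. A cross product survives only at distance four, where its factors share four variables and it has at most $16M^6$ monomials. The response thus has $16n^2+O(n^{6/5})$ monomials. Over a large field, choosing points as in Section V gives a private scheme with overhead $O(n^{6/5})$. ∎
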